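# The Copy Cost of Unlearning Quantum Data: A Square-Root Law Beyond the Light Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A node that may later have to unlearn quantum data must first turn some copies of its states into a classical record. Ding, Huang, and Xing use on the order of $4^m$ copies per state for a circuit whose light cone has $m$ qubits, and they ask for the smallest record that suffices. We determine its worst-case exponent up to a constant factor. Consider $N$ pure states, a circuit with $P$ parameters trained on the squared loss, and requests that delete at most $k$ states and leave a locally $\kappa$-strongly convex objective. Copies are measured one at a time, after training but before the request. For $2\le k\le N/3$ and small enough error targets, the optimal number of copies is, up to polynomial factors,
$$\exp\Big(\Theta\big(\min\{m,\ P,\ \sqrt{kP/\kappa},\ k\ln(eN/k)\}\big)\Big).$$
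Randomized parameter-shift measurements attain the square-root term at any circuit depth. The lower bound holds for all adaptive single-copy measurements and for globally strongly convex objectives of condition number at most 32. When $k\le\kappa$, it holds even for error targets that are a constant fraction of the worst-case error of ignoring the request. We also give bounds for brickwork circuits and for states that expire during training.

**Index Terms:** Quantum federated learning, machine unlearning, copy complexity, parameter-shift rule, lower bounds.

## I. Introduction

Quantum federated learning fits a quantum neural network (QNN) to states held at separate nodes. When some states are withdrawn, the model should move to the one that the remaining states would have produced. With classical data this can be done by retraining. With quantum data and no quantum memory, only the measurement outcomes collected before the request are left.

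Ding, Huang, and Xing [1] pose the problem of minimizing the copies spent on these outcomes. Their method, SHADE, feeds classical shadows [2] into a Newton correction [3]. Its copy bound grows as $4^m$, its error bound has a floor that more copies do not lower, and no lower bound is given. Memory lower bounds for classical unlearning [4], [5] count stored bits, which are free here. Lower bounds for single-copy measurements [6]–[8] and for measure-first learning [9] concern observables or tasks that are named explicitly. A deletion request names no observable and only moves the minimizer of a loss. On the algorithmic side, Lerch et al. [10] build efficient constant-error surrogates of a QNN that are valid throughout a cube of half-width $O(1/P)$.

Our starting point is that deleting $k$ states moves the minimizer by at most $2\sqrt{k/\kappa}$. A record therefore has to cover only a ball. We show that a ball of radius $\rho$ costs a factor of at most $e^{2\rho\sqrt P}$, whatever the light cone. The resulting method, Shift-Record Erasure (SHIRE), combines the angle interpolation of Koczor, Morton, and Benjamin [11] with unlearning by descent [12]. Unlike [11], it chooses its measurements before the target angles are known.

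The main work is the converse. We construct a dataset in which the request steers the model toward a codeword, and the circuit decodes that word to decide which Pauli operator to measure. Decoding, which plays a similar role in fuzzy commitments [13], spreads the effect of the hidden operator over a wide region. The effect can then displace the minimizer substantially while the objective stays strongly convex.

This paper makes the following contributions, in the model of Section II.

- We give a record of size $e^{4\sqrt{kP/\kappa}}$ times a polynomial. It reaches every error target, with no Newton floor.
- We prove that the best of three strategies has the optimal exponent up to a constant factor. They are SHIRE, Clifford shadows, and retraining in advance for every request.
- For brickwork circuits of depth $H$, we show that the exponent is $\Theta(\min\{H,H\sqrt{k/\kappa},k\ln(eN/k)\})$ at small error targets.
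- If the model can drift by $\Delta$ after a state expires, we show that deleting one state can require $\exp(\Omega(\min\{m,P,\Delta\sqrt P\}))$ copies.

## II. System Model and Problem Formulation

### A. System Model

The nodes together hold a dataset $\mathcal D$ of at most $N$ pure states with labels $y=\pm1$. Repetitions are allowed. Each parameter of the circuit $U(\theta)$ is the angle of one Pauli rotation $e^{-i\theta_jG_j/2}$. For an observable with $\|O\|\le1$ and a weight $\mu>0$, let
$$f(\psi;\theta)=\langle\psi|U^\dagger(\theta)OU(\theta)|\psi\rangle,\qquad L(\theta;\mathcal D')=\sum_{(\psi,y)\in\mathcal D'}\frac{(f(\psi;\theta)-y)^2}{2}+\frac\mu2\|\theta\|^2 .$$
By the parameter-shift rule, $f$ and all its partial derivatives lie in $[-1,1]$.

We study two classes of circuits. Neither restricts the total number of qubits.

- $\mathcal C(m,P)$ contains the circuits with arbitrary fixed gates, at most $P$ parameters, and at most $m$ qubits in the backward light cone of $O$.
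- $\mathcal B(H)$ contains the brickwork circuits of depth $H$ on a line, with $O=Z$ on one qubit. A layer applies at most one trainable rotation to each qubit, followed by arbitrary fixed gates on alternating neighboring pairs.

### B. Problem Formulation

As in [1], the trained model $\theta^\star$ is a global minimizer of $L(\cdot;\mathcal D)$. A request removes a set $\mathcal D^{\rm f}$ and leaves the objective $L^{\rm r}=L(\cdot;\mathcal D\setminus\mathcal D^{\rm f})$. We call the request *regular* if

1. $|\mathcal D^{\rm f}|\le k$,
2. $L^{\rm r}$ has a unique global minimizer $\theta^{\rm r}$, and
3. $\nabla^2L^{\rm r}\succeq\kappa I$ on the ball with center $\theta^{\rm r}$ and radius $\|\theta^\star-\theta^{\rm r}\|$.

The third condition is the convexity hypothesis of [1, Prop. 2] with the center of the ball specified.

A *scheme* knows the circuit, the labels, $\mu$, the bounds above, and $\theta^\star$. It measures at most $S$ copies of each state, one copy at a time, with arbitrary adaptively chosen POVMs. Classical storage, communication, and computation are unlimited. It then receives the request and outputs $\theta^{\rm u}$ without using further copies. The problem is
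$$({\rm P}):\quad \min S\quad\text{s.t.}\quad \Pr\big[\|\theta^{\rm u}-\theta^{\rm r}\|\le\varepsilon\big]\ge\tfrac23\ \text{ for every dataset and every regular request.}$$
We write $S^\star$ for the largest optimum of (P) over all $\mu$ and all circuits in a class.

Here the states are still available when $\theta^\star$ is reached. This assumption strengthens a lower bound but matters for an upper bound. Corollary 2 treats states that expire earlier, as [1] allows.

Regular requests have bounded reach. Each loss term lies in $[0,2]$ and $L(\theta^\star;\mathcal D)\le L(\theta^{\rm r};\mathcal D)$, so
$$\tfrac\kappa2\|\theta^\star-\theta^{\rm r}\|^2\le L^{\rm r}(\theta^\star)-L^{\rm r}(\theta^{\rm r})\le2k .$$
Hence
$$\|\theta^\star-\theta^{\rm r}\|\le\rho:=2\sqrt{k/\kappa}.\tag{1}$$
Ignoring the request already achieves error $\rho$, so we assume $\varepsilon<\rho$.

## III. SHIRE: Shift-Record Erasure

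### A. Recording by Random Shifts

Let $r=\min\{2,\rho/\sqrt P\}$. For each copy, the node draws a vector $s\in\{0,+1,-1\}^P$ with independent entries of law
$$p(0)=\frac1{1+r},\qquad p(\pm1)=\frac r{2(1+r)}.$$
It runs the QNN at $\theta^\star+\frac\pi2s$, measures $O$, and stores $s$ and the outcome $o$.

To record $\partial_jf$, it also draws a fair sign, shifts $\theta_j$ by a further $\pi/2$ times that sign, and multiplies the outcome by the sign. Only the training circuit is used.

### B. Estimation from the Record

Define $w_0(t)=\cos t$ and $w_{\pm1}(t)=\frac12(1-\cos t\pm\sin t)$. At a point $\theta$, an entry $(s,o)$ gives the estimate
$$o\prod_{j=1}^P\frac{w_{s_j}(\theta_j-\theta^\star_j)}{p(s_j)}.\tag{2}$$
The node combines a batch of entries by the median of means and clips the result to $[-1,1]$. It uploads the sum of $(\hat f-y)\hat\nabla f$ over its retained states. The server adds $\mu\theta$ to obtain an estimate $\hat{\mathbf g}(\theta)$ of $\nabla L^{\rm r}(\theta)$.

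### C. Federated Descent and Erasure

Put
$$\beta=\mu+3NP,\qquad \kappa'=\max\{\kappa,\mu-3NP\},\qquad \chi=1+6NP/\kappa .$$
If $\|\hat{\mathbf g}(\theta^\star)\|\le\kappa'\varepsilon/2$, the server returns $\theta^\star$. Otherwise it starts at $\theta^\star$ and performs $\lceil\chi\ln(2\rho/\varepsilon)\rceil$ steps
$$\theta\leftarrow\Pi\big(\theta-\hat{\mathbf g}(\theta)/\beta\big),$$
where $\Pi$ projects onto the ball of radius $\rho$ around $\theta^\star$. Each evaluation reads a new batch. The entries of the forgotten states are never read and can be erased at once.

## IV. Theoretical Analysis

### A. Upper Bound

**Proposition 1:** *If $\|\theta-\theta^\star\|\le\rho$, then (2) is an unbiased estimate of $f(\psi;\theta)$, or of $\partial_jf(\psi;\theta)$ for a derivative entry. Its second moment is at most*
$$(1+r)^{2P}\le\min\{9^P,e^{2\rho\sqrt P}\}.$$

*Proof:* Every function $F(t)=a_0+a_1\cos t+a_2\sin t$ satisfies $F(t)=\sum_{s\in\{0,\pm1\}}w_s(t)F(s\pi/2)$. Both $f$ and $\partial_jf$ have this form in each coordinate. Applying the identity coordinate by coordinate gives unbiasedness.

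For one coordinate,
$$\sum_s\frac{w_s(t)^2}{p(s)}=(1+r)\Big(\cos^2t+\frac{2-2\cos t}r\Big)\le(1+r)\Big(1+\frac{\min\{t^2,4\}}r\Big).$$
The average of $\min\{(\theta_j-\theta_j^\star)^2,4\}$ over $j$ is at most $r^2$. Since $|o|\le1$, the AM–GM inequality bounds the second moment by $(1+r)^{2P}$. ∎

**Theorem 1:** *For $\mathcal C(m,P)$ and $1\le k\le N$, every regular request can be served with error $\varepsilon$ and failure probability $\delta$ using*
$$S=\tilde O\Big(V\,\frac{\chi^3N^2P^2}{\kappa^2\varepsilon^2}\Big),\qquad V=\min\Big\{2^m,\ 9^P,\ e^{4\sqrt{kP/\kappa}},\ (eN/k)^k\Big\}.$$
*Here $\tilde O$ hides logarithms of $N,P,\chi,\rho/\varepsilon$, and $1/\delta$. For $\mathcal B(H)$, the bound holds with $m=2H$ and $P=H(H+1)$.*

*Proof:* Each entry of the Hessian of a loss term has magnitude at most 3. Thus $\kappa'I\preceq\nabla^2L^{\rm r}\preceq\beta I$ on the ball in condition 3, and $\beta/\kappa'\le\chi$.

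Suppose that every gradient estimate has error at most $\zeta=\kappa\varepsilon/(4\chi)$. Let $d_t$ be the distance from the $t$-th iterate to $\theta^{\rm r}$. If the server returns $\theta^\star$, then $\kappa'd_0\le\|\nabla L^{\rm r}(\theta^\star)\|\le\kappa'\varepsilon$, as required.

Otherwise $\beta d_0\ge\kappa'\varepsilon/4$, so $d_0\ge\zeta/\kappa'$. By (1), projection does not increase the distance to $\theta^{\rm r}$. Whenever $d_t\le d_0$, we therefore have
$$d_{t+1}\le(1-\kappa'/\beta)d_t+\zeta/\beta\le d_0 .$$
The iterates stay in the ball of condition 3, and $d_t\le e^{-t/\chi}\rho+\varepsilon/4$. The last iterate is within $\varepsilon$.

Estimating all $f$ and $\partial_jf$ within $\alpha=\zeta/(3N\sqrt P)$ gives gradient error at most $\zeta$. If $\alpha\ge1$, no copies are needed. Otherwise, with single-copy variance $O(V)$, the median of means needs $\tilde O(V/\alpha^2)$ copies per estimate. Each iterate is independent of the batch read at it. A union bound over the states and the $\tilde O(\chi P)$ estimates per state gives the stated $S$.

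It remains to obtain the four values of $V$.

- Proposition 1 and (1) give the two middle values.
- Random Clifford measurements on $m$ qubits estimate any observable $A$ without bias and with variance at most $3\,{\rm Tr}A^2$ [2]. Both $f$ and $\partial_jf$ are expectations of contractions on the light cone, which gives the first value.
- Before the request, the scheme can run the descent for each of the at most $(eN/k)^k$ forget sets, using ordinary parameter-shift measurements of variance at most one. This gives the last value.

In $\mathcal B(H)$, the light cone contains at most $2H$ qubits and $H(H+1)$ rotations. The other parameters vanish at both minimizers and can be dropped. ∎

Replacing $\delta$ by $\delta(eN/k)^{-k}$ costs a further factor $O(k\ln(eN/k))$ and makes all regular requests succeed simultaneously. The record then serves adaptively chosen deletions, provided each cumulative forget set is regular.

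### B. A Hard Instance

The instance has positive integer parameters $M,g,b,w,J$, which are chosen in Section IV-C.

**The code.** We use an encoder ${\rm Enc}:\{I,X,Y,Z\}^q\to\{\pm1\}^M$, a decoder ${\rm Dec}$, and an integer radius $1\le R\le M$. They satisfy ${\rm Dec}(x)=v$ whenever the Hamming distance ${\rm dist}(x,{\rm Enc}(v))$ is less than $R$. Two codes are needed.

- The identity code has $M=2q$ and $R=1$.
- Spielman's codes [14] exist for a geometric sequence of lengths $M$. They have $q,R=\Omega(M)$, with encoding and decoding circuits of size $O(M\log M)$.

Let $Q_v=v\otimes Z$ act on $q+1$ *data qubits*, and let $W(D)=\max\{0,1-D/R\}^2$.

**The circuit.** There are also $2M$ *control qubits*, $R$ *readout qubits*, one *selector qubit* for each of these, and one *flag qubit*. Each control and readout qubit receives $g$ trainable $Z$ rotations. Write $\phi_1,\dots,\phi_{2M}$ and $\xi_1,\dots,\xi_R$ for the respective sums of angles. The rest of the circuit is fixed and implements the following measurement.

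1. Measure the control and readout qubits in the $X$ basis. Measure the selectors and the flag in the computational basis. Let $o$ be the product of those $X$ outcomes whose selector is 1.
2. If the flag is 0, output $o$.
3. Otherwise let $x_j$ be the product of the outcomes of controls $2j-1$ and $2j$, and let $v'={\rm Dec}(x)$. Measure $Q_{v'}$ on the data qubits, with outcome $o'$. Output $oo'$ with probability $W({\rm dist}(x,{\rm Enc}(v')))$, and a fair sign otherwise.

Set
$$\lambda=\frac1{20},\qquad\nu=\frac{4w\lambda}{\pi b},\qquad\mu=g\nu .$$

**Anchor states.** Split the controls into $\lceil2M/b\rceil$ blocks of size at most $b$. For each block $B$ and each $t\in\{\frac\pi4,\frac{3\pi}4,\frac{5\pi}4,\frac{7\pi}4\}^B$, the dataset contains $w$ samples with label $-1$ and output
$$A_t=\frac\lambda b\sum_{i\in B}\sin(\phi_i+t_i).$$
Such a state has flag 0, and its selectors are in the uniform superposition of the choices of one qubit of $B$. Control $i$ is in a pure state whose $X$ expectation after the rotations is $(\lambda|B|/b)\sin(\phi_i+t_i)$. All anchors are known to the scheme.

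**Probe states.** The dataset also contains $2J$ samples of one state, $J$ with each label. Its flag is 1, and its selectors choose one readout qubit uniformly. Readout $i$ has $X$ expectation $\sin\xi_i$. Each pair of controls starts in $(|00\rangle-i|11\rangle)/\sqrt2$, so the $x_j$ are independent with means $\sin(\phi_{2j-1}+\phi_{2j})$.

The data qubits, together with idle qubits outside the light cone, hold a purification of
$$\sigma_{v,a}=2^{-(q+1)}(I+aQ_v),\qquad|a|\le1 .$$
This is the only unknown part of the dataset. The trace ${\rm Tr}(\sigma_{v,a}Q_{v'})$ equals $a$ for $v'=v$ and is zero otherwise. Since $W(D)=0$ for $D\ge R$, the probe has output
$$f=a\,z(\xi)\,h_v(\phi),\qquad z=\frac1R\sum_{i=1}^R\sin\xi_i,\qquad h_v=\mathbb E\,W\big({\rm dist}(x,{\rm Enc}(v))\big).\tag{3}$$

**Requests.** Let $s={\rm Enc}(v)$ and $\tilde s_i=s_{\lceil i/2\rceil}$. Request $v$ deletes the $J$ probes with label $-1$. In each block it also deletes the $w$ anchors with output
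$$A_B=\frac\lambda b\sum_{i\in B}\sin(\tilde s_i\phi_i-\pi/4).$$
These have $t_i=7\pi/4$ where $\tilde s_i=1$ and $t_i=5\pi/4$ elsewhere. Let $\theta^v$ be the point at which every rotation of control $i$ has angle $\tilde s_i\pi/(4g)$ and every readout angle is zero.

**Proposition 2:** *At every point, and with derivatives taken in $(\phi,\xi)$, the output (3) satisfies $\|\nabla f\|^2\le9a^2/R$ and $\|\nabla^2f\|\le11|a|/R$.*

*Proof:* First differentiate $h=h_v$ in the variables $\omega_j=\phi_{2j-1}+\phi_{2j}$. The distance $D$ in (3) is a sum of independent Bernoulli variables with means $p_j=(1-s_j\sin\omega_j)/2$. These satisfy $(p_j')^2\le p_j$ and $|p_j''|\le\frac12$.

The first and second forward differences of $W$ have magnitude at most $2/R$ and $2/R^2$, and they vanish at arguments $\ge R$. Let $D_j$ and $D_{ij}$ be the sums with the indicated terms omitted. Then
$$\sum_j(\partial_jh)^2\le\frac4{R^2}\sum_jp_j\Pr[D_j<R]=\frac4{R^2}\,\mathbb E\big[D\,\mathbf 1_{D\le R}\big]\le\frac4R,$$
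$$\sum_{i\ne j}(\partial_i\partial_jh)^2\le\frac4{R^4}\sum_{i\ne j}p_ip_j\Pr[D_{ij}<R]=\frac4{R^4}\,\mathbb E\big[D(D-1)\mathbf 1_{D\le R+1}\big]\le\frac8{R^2}.$$
Since $h$ is affine in each $p_j$, we also have $|\partial_j^2h|\le1/R$. The Hessian in $\omega$ therefore has norm at most $(1+\sqrt8)/R\le4/R$.

Passing to $\phi$ gives $\|\nabla h\|^2\le8/R$ and $\|\nabla^2h\|\le8/R$. The same two quantities for $z$ are at most $1/R$, and $|z|,|h|\le1$. As $z$ and $h$ depend on disjoint variables, $\|\nabla(zh)\|^2\le9/R$ and $\|\nabla^2(zh)\|\le(8+\sqrt8)/R\le 11/R$. ∎

**Proposition 3:** *Suppose that $J|a|\le\nu R/500$. Then $\theta^\star=0$. After request $v$,*
$$\tfrac\mu{16}I\preceq\nabla^2L^{\rm r}\preceq2\mu I$$
*everywhere. If $a=0$, then $\theta^{\rm r}=\theta^v$. In general,*
$$\|\theta^{\rm r}-\theta^v\|\ge\frac{J|a|}{2\nu\sqrt{gR}}.\tag{4}$$

*Proof:* In each block, $\sum_tA_t=0$ and $\sum_tA_t^2=4^{|B|}|B|\lambda^2/(2b^2)$. The total anchor loss is thus constant, and
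$$L(\theta;\mathcal D)={\rm const}+\tfrac\mu2\|\theta\|^2+Jf^2 .$$
Since $f$ vanishes at $\theta=0$, this point is the unique minimizer.

After the request,
$$L^{\rm r}={\rm const}+\frac\mu2\|\theta\|^2-\frac w2\sum_B(1+A_B)^2+\frac J2(1-f)^2.\tag{5}$$
In the variables $\phi$, we have $|A_B|\le\lambda$, $\|\nabla A_B\|^2\le\lambda^2/b$, and $\|\nabla^2A_B\|\le\lambda/b$. The blocks are disjoint, so the anchor term in (5) has Hessian norm at most
$$w\lambda(1+2\lambda)/b=1.1\,\pi\nu/4\le7\nu/8 .$$
By Proposition 2, the probe term has Hessian norm at most $J(9a^2+22|a|)/R\le31\nu/500\le\nu/16$. Passing from $(\phi,\xi)$ to $\theta$ multiplies these norms by $g$. As $\mu=g\nu$, the Hessian bounds follow.

At $\theta^v$, every $A_B$ is zero. In a parameter of control $i$, the regularizer and the anchor term together have derivative $\tilde s_i(\nu\pi/4-w\lambda/b)=0$. Their readout derivatives vanish too. This proves the claim for $a=0$.

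At $\theta^v$ we also have $z=0$, and $x=s$ with certainty, so $h_v=1$. The probe term has derivative $-Ja/R$ in each of the $gR$ readout parameters and zero in the others. Hence $\|\nabla L^{\rm r}(\theta^v)\|=J|a|\sqrt{g/R}$. Dividing by the smoothness constant $2\mu$ gives (4). ∎

The next proposition uses the likelihood-ratio argument of [6], [7]. Our data are pure and a scheme may measure the purifying qubits, so we first hide the purification with random phases, as in [15].

**Proposition 4:** *Fix $T\ge1$ and $0<a\le1$. For $a'\in\{0,\pm a\}$ there are distributions over purifications of $\sigma_{v,a'}$, independent of $v$ when $a'=0$, with the following property. Draw $v$ uniformly, and take either $a'=0$ or $a'=\pm a$ with a fair sign. Let any adaptive single-copy strategy that is not told $v$ measure $T$ copies of the sampled purification. The two resulting laws of the pair consisting of $v$ and the transcript have total variation distance at most $2^{1-q}a^2T+\frac16$.*

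*Proof:* Let $d=2^{q+1}$. Choose an orthonormal basis $|l\rangle$ of the data qubits that consists of eigenvectors of $X$ on the last qubit. Then $\langle l|Q_v|l\rangle=0$. The vectors $|\gamma_l\rangle=\sqrt{I+a'Q_v}\,|l\rangle$ are therefore unit vectors, and their uniform mixture is $\sigma_{v,a'}$.

Take a power of two $E\ge\max\{d,30T^2\}$, a uniformly random balanced map $l:[E]\to[d]$, and independent uniform phases $u_e$. The state
$$\frac1{\sqrt E}\sum_{e=1}^Eu_e\,|\gamma_{l(e)}\rangle|e\rangle$$
purifies $\sigma_{v,a'}$ exactly. Let $\mathcal V$ be the span of the orthonormal vectors $|\gamma_{l(e)}\rangle|e\rangle$. We may refine all POVMs to rank one. We now make three replacements.

*First, replace the state by a Haar-random state in $\mathcal V$.* Both $T$-th moment operators are diagonal in the symmetric basis indexed by multisets from $[E]$. On a multiset without repetition, their weights are $T!/E^T$ and the smaller value $T!/\prod_{i=0}^{T-1}(E+i)$. The trace distance is thus at most the Haar weight of the multisets with a repetition, which is $1-\prod_{i=0}^{T-1}\frac{E-i}{E+i}\le T^2/E$.

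*Second, replace it by the maximally mixed state on $\mathcal V$.* Let $\eta_1,\dots,\eta_T$ be the unnormalized measurement vectors along a transcript, projected onto $\mathcal V$. The Haar probability of the transcript is the permanent of their Gram matrix divided by $\prod_{i=0}^{T-1}(E+i)$. The permanent of a positive semidefinite matrix is at least the product of its diagonal entries [16]. So this probability is at least $1-T^2/(2E)$ times the maximally mixed probability $\prod_t(\|\eta_t\|^2/E)$. The replacement costs at most $T^2/(2E)$.

*Third, average over $l$.* Write $l$ as a fixed balanced map composed with a uniform permutation $\tau$. For independent uniform $e_1,\dots,e_T$, the pairs $(e_t,\tau(e_t))$ are within $T^2/E$ of independent uniform pairs, because the laws agree conditionally on no collision in either coordinate. At this cost, the state becomes $\sigma_{v,a'}\otimes I/E$.

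Over both cases, the replacements cost at most $5T^2/E\le\frac16$. For the final states, let $\langle Q_v\rangle_t$ be the expectation of $Q_v$ in the normalized $t$-th measurement vector. By the AM–GM inequality, the likelihood ratio of $(v,\text{transcript})$ satisfies
$$\frac12\sum_\pm\prod_t\big(1\pm a\langle Q_v\rangle_t\big)\ge\prod_t\sqrt{1-a^2\langle Q_v\rangle_t^2}\ge1-a^2\sum_t\langle Q_v\rangle_t^2 .$$
The squared Pauli expectations of a state on $q+1$ qubits sum to at most $2^{q+1}$. Averaging over the $4^q$ values of $v$ bounds the remaining distance by $2^{1-q}a^2T$. ∎

**Proposition 5:** *The circuit can be realized in $\mathcal C(7M+3,\,3gM)$. There is a constant $c_1>0$ such that it can be realized in $\mathcal B(H)$ whenever $gM\le c_1H^2$ and either the code is the identity and $M\le c_1H$, or the code is Spielman's and $M\ln M\le c_1H$.*

*Proof:* The mean of the final measurement is the expectation of a Hermitian contraction $G$. Add one ancilla in $|0\rangle$. The operator $Z\otimes G+X\otimes\sqrt{I-G^2}$ has the same expectation. It is a traceless Hermitian involution, hence a fixed unitary conjugate of a single-qubit $Z$. This uses $4M+2R+q+3\le7M+3$ qubits and at most $3gM$ parameters.

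For brickwork, store each control and readout qubit of the input in a repetition code of length $r_0=\lceil g/\lfloor H/2\rfloor\rceil$. A $Z$ rotation of any physical qubit is a logical $Z$ rotation, and the product of the physical $X$ outcomes is the logical $X$ outcome. All trainable rotations thus fit in the first $\lfloor H/2\rfloor$ layers, and $r_0M=O(c_1H)$.

Defer the measurements in steps 1–3, and let known input qubits supply the work space and the randomness. The acceptance test compares the distance with a random threshold. The result is a circuit with $O(c_1H)$ qubits and gates of arity at most three.

Any such circuit runs on a line in depth linear in its size, by the swap pattern used in [17]. Give each input qubit, and then each gate in order, a cell of three sites. Reverse the order of the cells by exchanging cells $i<j$ at time $i+j$, when they are adjacent. At that meeting, move into cell $j$ every wire that leads from $i$ to $j$. Apply gate $j$ at time $2j$, which is after its meetings with earlier cells and before those with later ones. Each time step has constant depth, so the remaining layers suffice for small $c_1$. ∎

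### C. Lower Bound

**Theorem 2:** *There are absolute constants $c,C>0$ with the following property. Let $2\le k\le N/3$, and take any row of Table I. If $\Gamma\ge C$ and $0<\varepsilon\le c\rho_0$, then*
$$S^\star\ \ge\ \frac{e^{c\Gamma}}k\Big(\frac{\rho_0}\varepsilon\Big)^2 .$$
*The retained objectives in the proof are globally $\kappa$-strongly convex and have condition number at most 32.*

**Table I. Cases of Theorem 2**

| | Class | $\Gamma$ | $\rho_0^2$ |
|---|---|---|---|
| (a) | $\mathcal C(m,P)$ | $\min\{m,\ P,\ \sqrt{kP/\kappa},\ k\ln(eN/k)\}$ | $\min\{k/\kappa,\Gamma\}$ |
| (b) | $\mathcal B(H)$ | $\min\{H,\ H\sqrt{k/\kappa},\ k\ln(eN/k)\}$ | $\min\{k/\kappa,\Gamma\}/\Gamma$ |
| (c) | $\mathcal B(H)$ | $\min\{H/\ln(eH),\ H\sqrt{k/\kappa},\ k\ln(eN/k)\}$ | $\min\{k/\kappa,\Gamma\}$ |

*Proof:* Use the identity code in row (b) and Spielman's code in the other rows. Choose an available length $M=\Theta(\Gamma)$ with $M\le c_2\Gamma$, where $c_2$ is a small constant. With $k'=\lfloor k/2\rfloor$, set
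$$b=\Big\lceil\frac{2M}{k'}\Big\rceil,\qquad w=\max\Big\{1,\Big\lfloor\frac{k'}{2M}\Big\rfloor\Big\},\qquad g=\Big\lceil\frac{16\kappa}\nu\Big\rceil,\qquad J=\Big\lceil\frac{\nu R}{500}\Big\rceil .$$

*The instance is admissible.* Checking the cases $2M\le k'$ and $2M>k'$ gives
$$w\lceil2M/b\rceil\le k',\qquad \frac{k'}{4M}\le\frac wb\le\frac{k'}{2M}.$$
Hence $\nu=\Theta(k/M)$, $\nu R\le k'$, and $J\le k'$. Each request deletes at most $2k'\le k$ samples.

The dataset has at most $k'(4^b+2)$ samples. This is at most $N$ if $2M\le k'\lfloor\log_4(N/k'-2)\rfloor$. Since $N/k'\ge6$, the right side is $\Omega(k\ln(eN/k))$, so the condition holds for small $c_2$.

Finally, $g=\Theta(1+\kappa M/k)$, so $gM=O(M+\kappa M^2/k)$. This is $O(c_2P)$ in row (a) and $O(c_2H^2)$ in rows (b) and (c). By Proposition 5, the circuit lies in the required class.

*Unlearning detects the hidden operator.* Put $\varepsilon_0=\sqrt{R/g}/3000$. Because $M/g=\Theta(\min\{M,k/\kappa\})$, we have $\varepsilon_0=\Theta(\rho_0)$ in every row. For $\varepsilon\le\varepsilon_0$, choose
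$$a=\frac\varepsilon{\varepsilon_0}\cdot\frac{\nu R}{500J}\le1 .$$
Proposition 3 applies with bias $0$ or $\pm a$. Request $v$ is regular since $\mu/16\ge\kappa$. Its target is $\theta^v$ for bias $0$, and by (4) its target is at least $3\varepsilon$ from $\theta^v$ for bias $\pm a$.

Let $S=\max\{1,S^\star\}$, and draw the probe as in Proposition 4 with $T=2JS$. The circuit, the anchors, the labels, and $\theta^\star=0$ are the same in every case. Run a scheme that solves (P) with $S$ copies, submit request $v$, and accept if the output is within $\varepsilon$ of $\theta^v$. The acceptance probability is at least $2/3$ for bias $0$ and at most $1/3$ for bias $\pm a$. Therefore
$$\tfrac13\le2^{1-q}a^2\cdot2JS+\tfrac16 .$$
Since $Ja^2\le(\varepsilon/\varepsilon_0)^2k/500$, we obtain
$$S\ge\frac{2^q}{24Ja^2}\ge\frac{2^q}k\Big(\frac{\varepsilon_0}\varepsilon\Big)^2 .$$
A scheme with no copies cannot distinguish the cases, so $S=S^\star$. As $q=\Omega(\Gamma)$, the remaining constants are absorbed by taking $c$ small and $C$ large. ∎

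When $k\le\kappa$, rows (a) and (c) have $\rho_0=\rho/2$. Every scheme with fewer than $e^{c\Gamma}/k$ copies then has worst-case error $\Omega(\rho)$, the same order as ignoring the request. If the request were announced in advance, the descent of Section III-C would serve these instances with polynomially many copies.

**Corollary 1:** *In rows (a) and (b), let $\Gamma\to\infty$ under the hypotheses of Theorem 2. Suppose that $N$, $1/\kappa$, $1/\varepsilon$, and $P$ or $H$ respectively are at most $e^{o(\Gamma)}$. Then $\ln S^\star=\Theta(\Gamma)$.*

*Proof:* Theorem 1 has $V=e^{O(\Gamma)}$, and its other factors are at most $e^{o(\Gamma)}$. Theorem 2 gives $S^\star\ge e^{c\Gamma-o(\Gamma)}$. ∎

We finally consider *early recording*. Each state must be measured when it is produced, before later states arrive. At that time the scheme knows only a reference model within distance $\Delta$ of $\theta^\star$.

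**Corollary 2:** *With early recording, Theorem 1 holds with*
$$V=\min\{2^m,\ 9^P,\ e^{2(\Delta+\rho)\sqrt P}\}.$$
*Conversely, there are absolute constants $c,C>0$ such that the following holds if $\Gamma=\min\{m,P,\Delta\sqrt P\}\ge C$ and $\varepsilon\le c/\sqrt P$. For some circuit in $\mathcal C(m,P)$ and datasets of size $O(\Gamma)$, deleting one sample requires $S\ge e^{c\Gamma}/(P\varepsilon^2)$, even though the retained objective is globally strongly convex with condition number at most 32.*

*Proof:* For the upper bound, center the record of each state at its reference model and use radius $\Delta+\rho$ in Proposition 1. Clifford shadows need no center.

For the lower bound, take the identity code with $M$ a small constant multiple of $\Gamma$. Set $b=w=J=1$ and $g=\lfloor P/(3M)\rfloor$. The two probes arrive first, with reference model $0$. After they expire, the anchors arrive, except those that request $v$ would delete.

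Up to a constant, the full objective is (5) with its last term replaced by $f^2$. Both $f^2$ and the sum of the other terms are minimized at $\theta^v$. Thus $\theta^\star=\theta^v$, and $\|\theta^v\|=O(M/\sqrt P)\le\Delta$.

Deleting the probe with label $-1$ leaves exactly (5). The probes were measured without knowledge of $v$, so the test in Theorem 2 applies. It gives $S\ge2^q(\varepsilon_0/\varepsilon)^2$ with $\varepsilon_0=1/(3000\sqrt g)\ge1/(3000\sqrt P)$. ∎

In this last instance the gradient of the deleted sample is proportional to $\varepsilon$. The Newton term of [1, Prop. 2] is then $O(\varepsilon^2)$ as $\varepsilon\to0$ with the other parameters fixed. So the lower bound also covers the regime in which a single Newton step is accurate enough.

## V. Performance Evaluation

This section evaluates the proved bounds and reports no experiments. Table II lists the single-copy variance bounds for brickwork circuits with $m=2H$ and $P=H(H+1)$, recorded at $\theta^\star$.

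**Table II. Single-copy variance bounds**

| Record | $H=3$ | $H=10$ | $H=30$ |
|---|---|---|---|
| SHADE [1], $4^m$ | $4.1\times10^3$ | $1.1\times10^{12}$ | $1.3\times10^{36}$ |
| Clifford shadows [2], $3\cdot2^m$ | $1.9\times10^2$ | $3.1\times10^6$ | $3.5\times10^{18}$ |
| SHIRE, $k/\kappa=0.1$ | $80$ | $5.8\times10^5$ | $5.7\times10^{16}$ |
| SHIRE, $k/\kappa=0.01$ | $4.0$ | $66$ | $2.0\times10^5$ |

Each layer multiplies the bound of SHADE by 16 and that of SHIRE by about $e^{4\sqrt{k/\kappa}}$. When $k\le\kappa$ and the number of requests is not the bottleneck, row (b) of Theorem 2 shows that only the constant 4 can be improved.

The table omits the polynomial factor of Theorem 1. We have not optimized that factor, and it can outweigh the gain for shallow circuits. The lower bounds are worst-case over circuits and data, so a particular ansatz may be cheaper. As in [1], the guarantee is a distance to the retrained model rather than a privacy certificate.

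## VI. Conclusion

For regular requests, small enough error targets, and single-copy records taken at the trained model, we determined the worst-case copy cost of unlearning quantum data up to polynomial factors and a constant in the exponent. The exponent is the smallest of the light-cone size, the number of parameters, $\sqrt{kP/\kappa}$, and the logarithm of the number of possible requests. The sharp constant of the square-root term remains open, as does the need for the logarithm in row (c).
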